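# Subset selection for matrices with a quota in each block

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the rows of a matrix $X$ of full column rank $n$ are divided into blocks of $r$ rows, each of leverage at most $L$, and that exactly $k<r$ rows of every block are to be kept. We determine when this can always be done with a loss in the singular values that is independent of $n$ and of the number of blocks. The condition is $L<k^2/(k+1)$. Below this threshold we give an explicit bound, which is best possible when $r=k+1$ and when $k=1$ and $r$ is even. For $k^2/(k+1)<L<k$ the worst case loss is algebraic in $n$, and for $L=k$ it is exponential. The proofs establish existence and do not give a fast algorithm. Applications are made to stratified designs, restricted invertibility and sampling.

## 1 Introduction

The rows of a matrix often come in groups, such as the conditions available at one point of a multipoint boundary value problem or the observations in one stratum of an experiment. A selection of rows may then have to respect a quota in each group. Thus, let $X\in\mathbb R^{m\times n}$ have rank $n$ and consist of blocks $X_1,\dots,X_N$ of $r$ rows each. We wish to keep $k$ rows of every block, $1\le k<r$, so that the resulting matrix $A$ satisfies

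$$A^TA\succeq\lambda\,X^TX \tag{1}$$

with $\lambda$ as large as possible. For $\lambda>0$ this gives $\sigma_i(A)\ge\lambda^{1/2}\sigma_i(X)$ for every $i$, and $\|XA^+\|\le\lambda^{-1/2}$.

For a single block this is the problem of de Hoog and Mattheij [11], who met it in their work on multipoint boundary value problems. By maximizing $\det(A^TA)$ they obtained $1/\lambda\le 1+n(m-k)/(k+1-n)$ for $k\ge n$, so that the loss is at worst algebraic. Later work [2, 12, 15] improved the bound when $k$ is larger than $n$. In particular, with

$$\omega(p,q)=\Big(\sqrt{p(1-q)}-\sqrt{q(1-p)}\Big)^2,$$

Xie and Xu [15] obtained $\lambda=\omega\big((k+1)/m,\;n/m\big)$. These results do not control where the selected rows lie.

With several blocks, the part of $n$ is played by the leverages

$$L_j=\operatorname{tr}\big[X_j(X^TX)^{-1}X_j^T\big],\qquad \sum_jL_j=n .$$

If the row spaces of the blocks were independent, $L_j$ would be the rank of $X_j$, and each block could be treated separately. In general the blocks are coupled, and small losses in many blocks can accumulate. Let $\lambda_n(k,r,L)$ be the largest $\lambda$ that can be achieved in (1) for every real $X$ with at most $n$ columns, any number of blocks, and all $L_j\le L$. Put

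$$\kappa(k)=\frac{k^2}{k+1}=k-1+\frac1{k+1}.$$

We shall prove the following for all fixed $1\le k<r$ and $L>0$.

| Leverage | Behaviour of $\lambda_n(k,r,L)$ |
|---|---|
| $L<\kappa(k)$ | at least $\omega\big(\frac{\kappa(k)}{r-1},\frac{L}{r-1}\big)>0$ for all $n$ |
| $L=\kappa(k)$ | tends to zero as $n\to\infty$ |
| $\kappa(k)<L<k$ | lies between two negative powers of $n$ for large $n$ |
| $L=k$ | lies between two decaying exponentials in $n$ for large $n$ |

For $L>k$ there may be fewer than $n$ selected rows. Thus less than one spare row per block is enough to remove all dependence on the size of $X$, and the bound then has the form of the Xie–Xu bound for one block. We also find $\lim_n\lambda_n$ exactly when $r=k+1$, and when $k=1$ and $r$ is even.

Selection under such constraints is closely related to the Kadison–Singer problem, and we use the interlacing and barrier methods by which Marcus, Spielman and Srivastava solved it [13]. Their extension to dependent sampling is due to Anari and Oveis Gharan [1]. Selection theorems for prescribed blocks have been obtained from estimates of a *largest* eigenvalue by Bownik and Londner [5], Bownik [3], and Chen and Liu [8]. When $r=k+1$ only one row per block is deleted, and our lower bound follows from the estimates of this kind in [4] (for $r=2$) and [16]. To our knowledge, the bound up to the threshold $\kappa(k)$ for arbitrary $r$ is new, as is the proof that the threshold and the constants are optimal. The number $\kappa(k)$ comes from Darroch's theorem on the mode of a sum of independent Bernoulli variables [9], which we need in a form that allows 'probabilities' greater than one.

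Section 2 contains the selection theorem, the extremal matrices and the bounds above the threshold. Three applications follow in section 3.

## 2 The Main Results

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The relation $C\succeq D$ means that $C-D$ is positive semidefinite. Neither (1) nor the leverages change when $X$ is postmultiplied by a nonsingular matrix, so in the proofs we take $X^TX=I$. Then $G_j=X_j^TX_j$ satisfies

$$\sum_jG_j=I,\qquad \operatorname{tr}G_j=L_j .$$

The existence results and their proofs apply equally to complex matrices, with adjoints in place of transposes.

A real polynomial is *stable* if it does not vanish when all its variables lie in the open upper half plane. In one variable this means that all its zeros are real. We use the following standard facts (see [13]).

* If $C$ is Hermitian and $H_i\succeq0$, then $\det(C+\sum z_iH_i)$ is stable or identically zero.
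* The class of polynomials that are stable or zero is closed under differentiation, under giving a variable a real value, and under limits of bounded degree.
* Let two polynomials in one variable have the same degree and positive leading coefficients, and let all their convex combinations be stable. Then the largest zero of one of them is at most the largest zero of their sum.

A real point $a$ is *above the zeros* of $p$ if $p>0$ at every point that is coordinatewise at least $a$. The first lemma is a form of the barrier inequalities of [13].

**Lemma 1.** *Let $p$ be stable and let $a$ be above its zeros. Fix all variables except one, $z$, at their values in $a$, and call the resulting polynomial $g(z)$. Then along this line, for every $i$,*

$$\frac{\partial_ip}{p}=c+\sum_l\frac{c_l}{z-z_l},\qquad c,\,c_l\ge0, \tag{2}$$

*where the $z_l$ are zeros of $g$. In particular, above the zeros, $\partial_ip/p$ is nonincreasing and convex in each variable.*

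*Proof* Factorizing $p$ in the $i$th variable shows that $\operatorname{Im}(\partial_ip/p)\le0$ when all variables are in the upper half plane. It also shows that $\partial_ip/p\ge0$ above the zeros. Since $g$ is stable, passage to the limit shows that the left side of (2) is a real rational function with nonpositive imaginary part for $\operatorname{Im}z>0$. Such a function has the form $c-dz+\sum c_l/(z-z_l)$ with $d,c_l\ge0$. It is nonnegative for large real $z$, so $d=0$ and $c\ge0$. #

When the zeros are nonpositive, the next lemma is contained in Darroch's theorem [9]. We need to allow zeros in $(0,1)$ as well.

**Lemma 2.** *Let $f(t)=\sum f_it^i$ have degree at least $k\ge 1$ and a positive leading coefficient, and let all its zeros be real and less than $1$. If $f'(1)/f(1)\le\kappa(k)$, then*

$$f_{k-1}\ge f_k>0 .$$

*Proof* Write $\kappa=\kappa(k)$. Call $b$ *good* for a stable polynomial $h$ if $b$ exceeds its zeros and $h'(b)/h(b)\le\kappa$. Any point to the right of a good point is good. We first show, as in [14], that if $\deg h\ge2$ and $b$ is good for $h$, then $b-1/\kappa$ is good for $h'$.

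By decreasing $b$ we may assume that $\sum a_i=\kappa$, where $a_i=1/(b-t_i)$ and the $t_i$ are the zeros of $h$. Each $a_i$ is less than $\kappa$, so $b-1/\kappa$ exceeds the zeros of $h$, and hence those of $h'$. Put

$$\hat a_i=\frac1{b-1/\kappa-t_i}=\frac{a_i}{1-a_i/\kappa}.$$

Both $\hat a_i$ and $\hat a_i/a_i$ increase with $a_i$. Therefore

$$\sum a_i\sum\hat a_i^2-\sum\hat a_i\sum a_i\hat a_i=\tfrac12\sum_{i,l}(\hat a_i-\hat a_l)(a_l\hat a_i-a_i\hat a_l)\ge0 .$$

As $\hat a_i-a_i=a_i\hat a_i/\kappa$, we obtain

$$\frac{h''}{h'}\Big(b-\frac1\kappa\Big)=\sum\hat a_i-\frac{\sum\hat a_i^2}{\sum\hat a_i}\le\sum\hat a_i-\frac1\kappa\sum a_i\hat a_i=\kappa ,$$

as claimed.

After $k-1$ such steps, the point $1-(k-1)/\kappa=1/k^2$ is good for $h=f^{(k-1)}$. The numbers $a_i$ for this polynomial and this point are at most $\kappa<k^2$. Hence all zeros of $h$ are negative, so that $f_{k-1}$ and $f_k$ are positive. Finally,

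$$\frac{kf_k}{f_{k-1}}=\frac{h'(0)}{h(0)}=\sum\frac{a_i}{1-a_i/k^2}\le\frac{\kappa}{1-\kappa/k^2}=k. \qquad\#$$

We now describe the effect of selecting $k$ of the $r$ rows of one block at random. On polynomials in $z$ of degree at most $r$, define a linear functional $T$ by

$$T[z^i]=\binom ki\Big/\binom ri .$$

This is the probability that $i$ given rows are all selected. For $0<s<1$, a check on monomials shows that

$$\binom rk s^k(1-s)^{r-k}\,T[g]\quad\text{is the coefficient of $t^k$ in}\quad(1-s+st)^r\,g\Big(\frac{st}{1-s+st}\Big). \tag{3}$$

The substitution in (3) preserves the upper half plane. Hence $T$, applied to one variable of a stable polynomial, gives a stable polynomial or zero.

Call $(k,r,s,\ell)$ *admissible* if $1\le k<r$, $0<s<1$, $\ell\ge0$, and either

$$(r-1)s+(1-s)\ell\le\kappa(k), \tag{4}$$

or

$$k=1,\qquad\ell<1,\qquad rs+\frac{\ell}{1-\ell}\le1 . \tag{5}$$

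**Lemma 3.** *Let $(k,r,s,\ell)$ be admissible and let $p(z,y)$ be stable, of degree at most $r$ in $z$. Suppose that $(s,a)$ is above the zeros of $p$ and that $s\,\partial_zp/p\le\ell$ there. Then $q(y)=T[p(\cdot,y)]$ is stable, $a$ is above its zeros, and for every variable $y_i$*

$$\frac{\partial_iq}{q}(a)\le\frac{\partial_ip}{p}(s,a). \tag{6}$$

*Proof* Consider first a stable polynomial $u(z)$ of degree at most $r-1$ whose zeros $z_l$ are less than $s$, and for which $u(s)>0$ and $su'(s)/u(s)\le\ell$. We claim that

$$T[u]>0,\qquad T[(z-s)u]\ge0 . \tag{7}$$

Put $\pi_l=s/(s-z_l)$, and append zeros to obtain $r-1$ nonnegative numbers with sum at most $\ell$. Then

$$f(t):=(1-s+st)^{r-1}u\Big(\frac{st}{1-s+st}\Big)=u(s)\prod_{l=1}^{r-1}(1-P_l+P_lt),\qquad P_l=s+(1-s)\pi_l>0 .$$

If (4) holds, then $f'(1)/f(1)=\sum P_l\le\kappa(k)$, and Lemma 2 gives $f_{k-1}\ge f_k>0$. If (5) holds, then every $P_l<1$, and the same conclusion follows from

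$$\frac{f_1}{f_0}=\sum_l\frac{P_l}{1-P_l}=\frac1{1-s}\sum_l\Big(s+\frac{\pi_l}{1-\pi_l}\Big)\le\frac{(r-1)s+\ell/(1-\ell)}{1-s}\le1 .$$

By (3), $T[u]$ is a positive multiple of $(1-s)f_k+sf_{k-1}$, and $T[(z-s)u]$ is a positive multiple of $f_{k-1}-f_k$. This proves (7).

Now let $y\ge a$ and $g(z)=p(z,y)$. By Lemma 1, $sg'(s)/g(s)\le\ell$. If $g$ is constant, then $T[g]>0$. Otherwise (7) applies to $g_l=g/(z-z_l)$ for each zero $z_l$ of $g$, and

$$T[g]=T[(z-s)g_l]+(s-z_l)T[g_l]\ge(s-z_l)T[g_l]>0 . \tag{8}$$

Thus $q$ is stable and $a$ is above its zeros.

At $y=a$, equation (2) reads $\partial_ip=cg+\sum c_lg_l$. Applying $T$ and using (8), we find

$$\frac{\partial_iq}{q}(a)=c+\sum_lc_l\frac{T[g_l]}{T[g]}\le c+\sum_l\frac{c_l}{s-z_l},$$

which is (6). #

The selection theorem allows blocks of different sizes. It also allows a block $X_0$, possibly empty, which is kept in full and whose leverage is unrestricted.

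**Theorem 1.** *Let $X$ have full column rank and consist of blocks $X_0,X_1,\dots,X_N$. For $j\ge1$ let $X_j$ have $r_j$ rows and leverage at most $L_j$. Let $0<\theta<1$, and suppose that $(k_j,r_j,s_j,L_j/\theta)$ is admissible for $j=1,\dots,N$. Then there are submatrices $A_j$, each consisting of $k_j$ rows of $X_j$, such that*

$$X_0^TX_0+\sum_{j=1}^N\frac1{s_j}A_j^TA_j\succeq(1-\theta)X^TX .$$

*Proof* Let $C=G_0-(1-\theta)I$. For each row $x_i^T$ of $X_j$, $j\ge1$, put $v_i=s_j^{-1/2}x_i$. For a set $S$ of these rows define

$$\chi_S(\xi)=\det\Big(\xi I+C+\sum_{i\in S}v_iv_i^T\Big).$$

Let $\mathcal S$ be the family of sets that meet all the quotas. It suffices to find $S\in\mathcal S$ for which all zeros of $\chi_S$ are negative.

The polynomial

$$p(z_1,\dots,z_N,\xi)=\det\Big(\xi I+C+\sum_j\frac{z_j}{s_j}G_j\Big)$$

is stable and has degree at most $r_j$ in $z_j$. At $(s_1,\dots,s_N,0)$ the matrix equals $\theta I$. This point is therefore above the zeros, and $s_j\partial_jp/p\le L_j/\theta$ there. Apply Lemma 3 to $z_1,\dots,z_N$ in turn. By (6), each step preserves the hypotheses for the remaining variables. We end with a polynomial $\bar\chi(\xi)$ that is positive for all $\xi\ge0$. A determinant is affine in the weight of each rank one term, so the definition of $T$ shows that $\bar\chi$ is the mean of $\chi_S$ over $\mathcal S$.

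To pass from the mean to a single set, use the same affine dependence to write

$$\sum_{\text{all }S}\chi_S(\xi)\prod_{i\in S}t_i=\prod_i(1+t_i)\,\det\Big(\xi I+C+\sum_i\frac{t_i}{1+t_i}v_iv_i^T\Big).$$

This polynomial is stable. For rows $i$ in block $j$ substitute $t_i=y_i\tau_j$, with fixed $y_i>0$, and take the coefficient of $\prod\tau_j^{k_j}$. It follows that $\sum_{S\in\mathcal S}\chi_S\prod_{i\in S}y_i$ is stable for all positive $y$. On letting some $y_i$ tend to $0$ or $\infty$ and rescaling, the same holds for every nonempty subfamily of $\mathcal S$ obtained by prescribing whether certain rows belong to $S$.

Now decide the rows one at a time. If both decisions for row $i$ leave nonempty families, consider the sums of $\chi_S$ over these two families. Varying $y_i$ shows that all their convex combinations are stable. Thus one decision does not increase the largest zero of the sum. The largest zero of $\bar\chi$ is negative, and so is that of the final $\chi_S$. #

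For equal blocks we can optimize the parameters.

**Corollary 1.** *Let $X$ have full column rank, and let each of $X_1,\dots,X_N$ have $r$ rows and leverage at most $L$, where $1\le k<r$ and $0<L<\kappa(k)$. Then one can keep $X_0$ and exactly $k$ rows of each other block so that (1) holds with*

$$\lambda=\omega\Big(\frac{\kappa(k)}{r-1},\,\frac L{r-1}\Big). \tag{9}$$

*If $k=1$, one can also achieve*

$$\lambda=\frac1r\Big(1-2\sqrt{L(1-L)}\Big). \tag{10}$$

*Proof* With all $s_j=s$, Theorem 1 gives $\lambda=s(1-\theta)$. Let $p$ and $q$ be the arguments of $\omega$ in (9), so that $0<q<p<1$. Take

$$u=\sqrt{\frac{qp(1-p)}{1-q}}<p,\qquad s=p-u,\qquad\theta=\frac{q(1-s)}{u}.$$

Then (4) holds with equality for $\ell=L/\theta$, and

$$s(1-\theta)=p+q-2pq-(1-q)u-\frac{qp(1-p)}u=\omega(p,q)>0 .$$

In particular $\theta<1$.

For $k=1$ take $u=\sqrt{L/(1-L)}<1$, $s=(1-u)/r$ and $\theta=L(1+u)/u$. Then (5) holds with equality, and

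$$rs(1-\theta)=1-(1-L)u-L/u=1-2\sqrt{L(1-L)}>0 .\qquad\#$$

We next show that the threshold cannot be raised. For $0\le\varepsilon<k$ write

$$\Lambda=\frac1\varepsilon\log\Big(1+\frac{\varepsilon n}k\Big),$$

with the limiting value $\Lambda=n/k$ when $\varepsilon=0$.

**Theorem 2.** *Let $1\le k<r$.*

*(i) Let $0<L<\kappa(k)$. Then $\lim_n\lambda_n(k,r,L)$ equals (9) if $r=k+1$, and equals (10) if $k=1$ and $r$ is even.*

*(ii) $\lim_n\lambda_n(k,r,\kappa(k))=0$.*

*(iii) If $\kappa(k)<L\le k$, then $\lambda_n(k,r,L)\le cn^{-\gamma}$, where $c,\gamma>0$ depend only on $k$ and $L$.*

*(iv) If $0\le\varepsilon\le1/8$, then $\lambda_n(k,r,k-\varepsilon)\le9e^{-\Lambda/9}$.*

*Proof* We construct matrices with blocks of $k+1$ rows. Zero rows can be added to reach any larger $r$, and they do not help the selection.

Choose a depth $D\ge1$, positive integers $N_1,\dots,N_{D+1}$, and numbers $b_1,\dots,b_D\in(0,1)$. Set $b_0=b_{D+1}=0$. The matrix will act on vectors $x=(x_0,\dots,x_D)$, where $x_0\in\mathbb R$ and, for $h\ge1$, $x_h$ consists of $N_h$ pieces $x_{h,j}\in\mathbb R^k$. Let $d_h$ be the dimension of $x_h$. We require

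$$N_h\ge d_{h-1},\qquad kb_h+\frac{(1-b_{h-1})\,d_{h-1}}{N_h}\le L,\qquad h=1,\dots,D+1 . \tag{11}$$

By the first inequality and the Schur–Horn theorem, there are $N_h$ vectors $a_{h,j}\in\mathbb R^{d_{h-1}}$ of equal length with

$$\sum_ja_{h,j}a_{h,j}^T=(1-b_{h-1})I .$$

Let $[\,Q\;\;e\,]$ be an orthogonal matrix of order $k+1$ whose last column $e$ has all entries equal to $(k+1)^{-1/2}$. The $j$th block of level $h$ is the map

$$x\mapsto\sqrt{b_h}\,Qx_{h,j}+(a_{h,j}^Tx_{h-1})\,e ,$$

the first term being absent at level $D+1$. Level $h$ contributes $b_h\|x_h\|^2+(1-b_{h-1})\|x_{h-1}\|^2$ to $\|Xx\|^2$. Hence $X^TX=I$, and by (11) every block has leverage at most $L$.

Now fix any selection, and consider a block of level $h\le D$ from which row $i$ is deleted. Write $\alpha=a_{h,j}^Tx_{h-1}$ and let $e_i$ be the $i$th coordinate vector. The choice

$$x_{h,j}=\alpha\sqrt{(k+1)/b_h}\;Q^Te_i$$

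makes the output of the block equal to $\alpha\sqrt{k+1}\,e_i$, which vanishes on the kept rows. Moreover $\|x_{h,j}\|^2=k\alpha^2/b_h$, whichever row was deleted. Thus there is a linear map $K_h$ such that $x_h=K_hx_{h-1}$ annihilates the kept rows of level $h$, and

$$\|K_hx_{h-1}\|^2=\frac{k(1-b_{h-1})}{b_h}\|x_{h-1}\|^2 .$$

We use two test vectors. First take $x_0=1$ and $x_h=K_hx_{h-1}$. Only level $D+1$ contributes to $\|Ax\|^2$, and $\|x\|\ge1$. Therefore

$$\frac{\|Ax\|^2}{\|x\|^2}\le(1-b_D)\|x_D\|^2=\prod_{h=1}^D\frac{k(1-b_h)}{b_h}. \tag{12}$$

For the second, suppose that $b_1=\dots=b_D=b$, and put $\nu=\sqrt{k(1-b)/b}$. Take $x_0=0$, any unit vector $x_1$, and $x_h=\nu^{-1}K_hx_{h-1}$ for $2\le h\le D$. Then $\|x\|^2=D$. Levels $1$ and $D+1$ together contribute at most $1$ to $\|Ax\|^2$. Each of the other levels contributes

$$(1-\nu^{-1})^2(1-b)\frac k{k+1}=\omega\Big(\frac k{k+1},b\Big).$$

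Hence

$$\frac{\|Ax\|^2}{\|x\|^2}\le\omega\Big(\frac k{k+1},b\Big)+\frac1D . \tag{13}$$

For any constant $b<L/k\le1$, condition (11) is satisfied by $N_h=\rho^h$, where $\rho\ge2$ is a sufficiently large integer independent of $D$. Let $D\to\infty$ and then $b\uparrow L/k$ in (13). With Corollary 1, this proves (i) for $r=k+1$, and it also proves (ii). If $k=1$ and $r$ is even, replace each row by $r/2$ copies of itself multiplied by $\sqrt{2/r}$. This multiplies (13) by $2/r$ and completes (i).

For (iii), choose $k/(k+1)<b<L/k$. Then (12) decreases geometrically with $D$, while $X$ has $O(\rho^D)$ columns.

For (iv), first take $k=1$ and $L=1-\varepsilon$. Starting from $\phi_0=1$, define

$$N_h=\lceil8\phi_{h-1}\rceil,\qquad\phi_h=\phi_{h-1}+\varepsilon N_h,$$

and put $b_h=1-\phi_h/N_h$ for $1\le h\le D$. Then $(1-b_h)d_h=\phi_h$, so (11) holds. Also $b_h\ge3/4$, so (12) is at most $3^{-D}$. Since $N_h\le9\phi_{h-1}$, we have $\phi_h\le(1+9\varepsilon)^h$ and

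$$M:=\sum_{h=1}^{D+1}N_h\le\frac{e^{9\varepsilon(D+1)}-1}{\varepsilon},$$

where the right side is read as $9(D+1)$ if $\varepsilon=0$.

For general $k$, give each of these $M$ blocks $k-1$ new columns of its own, and append $k-1$ rows that form the identity on those columns. The leverages are now at most $k-\varepsilon$, and there are at most $kM$ columns. A selection of full rank must keep all the new rows, so the bound $3^{-D}$ persists. We have $kM\le n$ if $D=\lfloor\Lambda/9\rfloor-1$, and then

$$3^{-D}\le9\cdot3^{-\Lambda/9}\le9e^{-\Lambda/9}.$$

If this value of $D$ is less than $1$, the assertion is trivial. #

Above the threshold, the algebraic behaviour found in [11] survives for every $L<k$. The proof again works with determinants, and removes one variable at a time in the manner of Gurvits [10].

**Theorem 3.** *For $1\le k<r$ and $0\le\varepsilon<k$,*

$$\lambda_n(k,r,k-\varepsilon)\ge\frac1r\,e^{-9k\Lambda}.$$

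*The right side equals $r^{-1}(1+\varepsilon n/k)^{-9k/\varepsilon}$ for $\varepsilon>0$, and $r^{-1}e^{-9n}$ for $\varepsilon=0$.*

*Proof* From each block draw $k$ rows independently and uniformly, and multiply them by $\sqrt{r/k}$. This gives independent random vectors $v_j$. With $\delta=\varepsilon/k$, the matrices $H_j=\mathbb E\,v_jv_j^T$ satisfy

$$\sum_jH_j=I,\qquad\operatorname{tr}H_j\le1-\delta .$$

A row is drawn at most $k$ times, so any selection containing the rows drawn has $rA^TA\succeq\sum v_jv_j^T$. Put $R=k\Lambda=\delta^{-1}\log(1+\delta n)$. It suffices to find an outcome with $\sum v_jv_j^T\succeq e^{-9R}I$.

For a set $J$ of indices and a positive definite matrix $C$, let

$$Z_J(C;y)=\mathbb E\det\Big(C+\sum_{j\in J}y_jv_jv_j^T\Big)=\prod_{j\in J}(1+y_j\partial_{z_j})\det\Big(C+\sum_{j\in J}z_jH_j\Big)\Big|_{z=0}.$$

The second expression follows from affine dependence on rank one terms, as in [13]. The operator $1+y\partial_z$, with $y$ a new variable, preserves stability because $\operatorname{Im}(\partial_zp/p)\le0$. Thus, for $H\succeq0$, the polynomial $Z_J(C+zH+\xi I;y)$ is stable in $(z,\xi,y)$. It has nonnegative coefficients and a positive constant term.

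We omit $y$ when all $y_j=1$, and define

$$\Phi_J(C)=\partial_\xi\log Z_J(C+\xi I)\big|_{\xi=0},\qquad f_j=\frac{Z_{J\setminus j}(C)}{Z_J(C)}\in(0,1]\quad(j\in J).$$

Since $1-f_j=\partial_{y_j}\log Z_J$ and $Z_J$ has degree at most $n$ in $y$,

$$\sum_{j\in J}(1-f_j)\le n . \tag{14}$$

Begin with $J$ equal to the full index set and $C=\eta I$, where $\eta>0$. Repeatedly choose $j\in J$ with the largest $f_j$, record $w_j=f_j$, remove $j$ from $J$, and add $w_jH_j$ to $C$.

To examine one step, put $g(z)=Z_{J\setminus j}(C+zH_j)$. The value of $Z$ before the step is $g(0)+g'(0)=g(0)/w_j$, and afterwards it is $g(w_j)$. Let $\varphi(z)$ be the logarithmic derivative of $Z_{J\setminus j}(C+zH_j+\xi I;y)$ with respect to $\xi$, or with respect to one of the $y_i$, evaluated at $\xi=0$ and $y=1$. The corresponding logarithmic derivative of $Z_J$ is

$$\frac{\varphi g+(\varphi g)'}{g+g'}(0)=\varphi(0)+w_j\varphi'(0)\le\varphi(w_j),$$

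by the convexity in Lemma 1. Hence the step does not decrease $\Phi$ and does not increase any remaining $f_i$. In particular, the $w_j$ are recorded in nonincreasing order. Moreover, $\log g$ is concave on $[0,\infty)$, so $g(w_j)\le g(0)e^{1-w_j}$. Consequently

$$Z_J(C)\ge\frac1{e\,w_j}\,Z_{J\setminus j}(C+w_jH_j). \tag{15}$$

For $0<\tau\le1/2$ let $J_\tau=\{j:w_j<\tau\}$. By the ordering, this set occurs in the process, together with some matrix $C_\tau$. Put

$$N(\tau)=|J_\tau|,\qquad\Psi(\tau)=\sum_{j\in J_\tau}\log\frac\tau{w_j},$$

$$B_\tau=C_\tau+\tau\sum_{j\in J_\tau}H_j=\eta I+\sum_j\max(w_j,\tau)H_j .$$

Let $B_0=\eta I+\sum w_jH_j$ be the final matrix of the process. Since $B_\tau\succeq\tau I$, we have, except at finitely many $\tau$,

$$\frac{d\log\det B_\tau}{d\log\tau}=\tau\sum_{j\in J_\tau}\operatorname{tr}(B_\tau^{-1}H_j)\le(1-\delta)N(\tau),\qquad\frac{d\Psi}{d\log\tau}=N(\tau).$$

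Thus $\det B_\tau\le e^{(1-\delta)\Psi(\tau)}\det B_0$. Applying (15) to all the steps after $J_\tau$ now gives

$$Z_{J_\tau}(C_\tau)\ge\tau^{-N(\tau)}\,e^{\delta\Psi(\tau)-N(\tau)}\det B_\tau . \tag{16}$$

In the other direction, $\det(C_\tau+\xi I+\sum_{j\in J_\tau}z_jH_j)$ has nonnegative coefficients. Only its terms of degree at most $N(\tau)$ in $z$ enter $Z_{J_\tau}$. So every coefficient of $Z_{J_\tau}(C_\tau+\xi I)$ is at most the corresponding coefficient of $\tau^{-N(\tau)}\det(B_\tau+\xi I)$. Comparing the constant and linear coefficients with (16), we obtain

$$\delta\Psi(\tau)\le N(\tau),\qquad\Phi_{J_\tau}(C_\tau)\le\frac{n}{\tau}\,e^{N(\tau)} . \tag{17}$$

At the stage $J_{1/2}$ every $f_j$ is less than $1/2$, so (14) gives $N(1/2)\le2n$. We claim that

$$N(\tau)\le2en\,(2\tau)^\delta . \tag{18}$$

This is immediate if $\delta=0$ or $e^{1/\delta}\tau>1/2$. Otherwise, the first inequality in (17) shows that $\tau^{-\delta}\Psi(\tau)$ is nondecreasing. Hence

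$$N(\tau)\le\delta\,\Psi(e^{1/\delta}\tau)\le e(2\tau)^\delta\,\delta\,\Psi(1/2)\le2en\,(2\tau)^\delta .$$

Choose $\tau=e^{-R}/2$. Then (18) gives $N(\tau)\le2en/(1+\delta n)\le2eR$. Also $e^R\ge1+n\ge2$. As $\Phi$ never decreases during the process, (17) shows that its initial value is at most

$$2n\,e^{(1+2e)R}\le e^{9R}.$$

That initial value is the average of $\operatorname{tr}(\eta I+\sum v_jv_j^T)^{-1}$ over the outcomes, with weights proportional to $\det(\eta I+\sum v_jv_j^T)$. Some outcome therefore has $\eta I+\sum v_jv_j^T\succeq e^{-9R}I$. There are finitely many outcomes, and the result follows on letting $\eta\to0$. #

Corollary 1 and Theorems 2 and 3 establish the table in the introduction. For fixed $k$ and $k-1/8\le L<k$, they also show that the exponent of the algebraic loss has order $1/(k-L)$. We have not determined its exact value, nor the best constant below the threshold outside the cases of Theorem 2(i).

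## 3 Some Applications

Consider first a linear model with design matrix $X$ of full column rank. Suppose that the observations fall into strata of sizes $r_j$ and leverages $L_j$, and that only $k_j$ observations can be made in stratum $j$. Theorem 1 gives an allocation rule that involves each stratum only through its size and leverage.

**Lemma 4.** *Let $\varepsilon>0$, and suppose that $2\le k_j<r_j$ and $k_j\ge1+(1+\varepsilon)^2L_j$ for every $j$. Then there is a selection with these quotas for which*

$$\sum_j\frac{r_j-1}{k_j-1}\,A_j^TA_j\succeq\Big(\frac\varepsilon{1+\varepsilon}\Big)^2X^TX .$$

*Proof* In Theorem 1 take $\theta=1/(1+\varepsilon)$ and $s_j=(1-\theta)(k_j-1)/(r_j-1)$. The left side of (4) is then at most $k_j-1<\kappa(k_j)$. #

In particular (1) holds with

$$\lambda=\Big(\frac\varepsilon{1+\varepsilon}\Big)^2\min_j\frac{k_j-1}{r_j-1}.$$

For uncorrelated errors of equal variance, the variance of every least squares estimate of a linear function of the parameters grows by a factor of at most $1/\lambda$. The same selection serves for the underdetermined system $X^Tx=f$. For every $f$, the vector $(A^+)^Tf$, padded with zeros, is a solution with at most $k_j$ nonzero entries in block $j$. Its norm is within a factor $\lambda^{-1/2}$ of the minimum.

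Our second example concerns the case in which fewer rows are kept than the rank, and they are required to be far from linearly dependent. This is the restricted invertibility problem with prescribed blocks studied in [5, 8].

**Lemma 5.** *Let $\|X\|\le1$, and let $X$ consist of blocks of $r$ rows with $\|X_j\|_F^2\ge L$. If $1\le k<r$ and*

$$k+1-\frac1{r-k+1}<L<r ,$$

*then one can keep exactly $k$ rows of each block so that*

$$AA^T\succeq\omega\Big(\frac{\kappa(r-k)}{r-1},\,\frac{r-L}{r-1}\Big)I .$$

*For $L\le k+1-1/(r-k+1)$ there is no positive bound that depends only on $k$, $r$ and $L$.*

*Proof* Let $W=(I-XX^T)^{1/2}$. The matrix formed by stacking $X^T$ on $W$ has orthonormal columns, and in it each block of $W$ has leverage at most $r-L<\kappa(r-k)$. Apply Corollary 1 with fixed block $X^T$ and quota $r-k$. Let $S$ be the set of deleted rows and let $\lambda$ be the resulting bound (9). Then $\|W_S\|^2\le1-\lambda$, and $A=X_S$ satisfies

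$$AA^T=I-W_SW_S^T\succeq\lambda I .$$

For the last assertion, let $W$ be one of the matrices in the proof of Theorem 2(ii) for the quota $r-k$, and let the columns of $X$ be an orthonormal basis of the orthogonal complement of its range. Then $\|X_j\|_F^2\ge r-\kappa(r-k)\ge L$. The same identity shows that the least eigenvalue of $X_SX_S^T$ equals that of $W_{S^c}^TW_{S^c}$. The latter can be made arbitrarily small for all selections at once. #

Finally, consider the recovery of a function supported on a measurable set $\Omega\subset[0,1]$, of measure $|\Omega|>0$, from some of its Fourier coefficients $\hat f(i)$. Sampling and interpolation sets close to the critical density have been constructed by Bownik and van Velthoven [6, 7]. Here the number of samples can be fixed in every window.

**Lemma 6.** *Divide $\mathbb Z$ into blocks of $r$ consecutive integers. If $1\le k<r$ and $r|\Omega|<\kappa(k)$, there is a set $S$ containing exactly $k$ integers of each block such that*

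$$\sum_{i\in S}|\hat f(i)|^2\ge\omega\Big(\frac{\kappa(k)}{r-1},\,\frac{r|\Omega|}{r-1}\Big)\|f\|_{L^2}^2\qquad\text{for all }f\in L^2(\Omega).$$

*Proof* Call the constant $\lambda$. Let $P$ be the orthogonal projection of $\ell^2(\mathbb Z)$ onto the Fourier coefficient sequences of $L^2(\Omega)$. Its diagonal entries equal $|\Omega|$. The section of $I-P$ on finitely many blocks has the form $XX^*$, with $\|X\|\le1$ and $\|X_j\|_F^2=r-r|\Omega|$. The complex form of Lemma 5, with quota $r-k$, gives a principal submatrix of this section that is at least $\lambda I$.

Each block admits finitely many choices, so a diagonal argument yields such a choice on all of $\mathbb Z$. Let $S$ be its complement. The compression of $P$ to $S^c$ has norm at most $1-\lambda$, and hence $\sum_{i\notin S}|\hat f(i)|^2\le(1-\lambda)\|f\|_{L^2}^2$. The result follows from Parseval's identity. #
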